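\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\ran}{ran}

\title{Convergence without stability of the two timescale scheme
for the Lagrangian dual problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when the two timescale stochastic subgradient scheme for a
convex-concave Lagrangian solves the dual problem. We assume neither that the
iterates are bounded nor that the faster timescale has an attractor; both
properties fail already for linear programs. Suppose that a saddle point exists,
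that subgradients and noise grow at most linearly, and that the ratio of the step
sizes decreases to zero. We attach to the Lagrangian a finite set of frequencies
$\omega$. The slower iterates of every run converge almost surely to a dual
solution if and only if they do so for the noise-free scalar problems $\omega xy$.
This condition holds for all the usual power-law step sizes. It also holds for
arbitrary admissible step sizes once one of them is multiplied by almost any
constant. As an application, the scheme solves the dual of every solvable convex
quadratic program, and exchanging the timescales solves the primal. We also find
the sharp growth exponent of the faster iterates.
\end{abstract}

\section{Introduction}
Two timescale stochastic approximation was analyzed by Borkar \cite{Borkartt},
and extended to set-valued mean fields by Perkins and Leslie \cite{Perkins},
Ramaswamy and Bhatnagar \cite{RB}, and Yaji and Bhatnagar \cite{Yaji}. In these
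works the iterates are bounded (\textit{stable}), and for each frozen value $y$ of
the slower variable the faster dynamics has a global attractor $\lambda(y)$.
Borkar \cite{BorkarGen} removed the attractor but kept stability. The criteria of
\cite{LB,Mahadevan} prove stability, but they require a rescaled faster dynamics
to have a globally stable equilibrium.

\paragraph{}
The application proposed in \cite{RB} is to the Lagrangian $L$ of a convex
quadratic program, where $\lambda(y)$ is the minimum set of $L(\cdot,y)$. The
case of interest there is that these sets are not singletons. However, the Hessian
is then singular, so each $\lambda(y)$ is empty or contains a line. There is no
compact attractor and, as we shall see, the iterates can be unbounded. This
suggests a question: \textit{does the scheme solve the dual problem even when it is
unstable, and for exactly which step sizes?}

\paragraph{}
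We study the question for a general convex-concave $L$ on a product $X\times Y$ of
closed convex sets, which may be the whole spaces. The recursion is
\begin{equation}\label{scheme}
\begin{aligned}
x_{n+1}&=\Pi_X\left(x_n-a(n)\left[u_n+M^1_{n+1}\right]\right),
 &u_n&\in\partial_xL(x_n,y_n),\\
y_{n+1}&=\Pi_Y\left(y_n+b(n)\left[v_n+M^2_{n+1}\right]\right),
 &v_n&\in\partial_yL(x_n,y_n),
\end{aligned}
\end{equation}
with $b(n)/a(n)\downarrow0$. This is the Arrow--Hurwicz method \cite{AHU} on two
timescales. One cannot expect the pair $(x_n,y_n)$ to converge: for $L=xy$ no
nonnegative step sizes achieve this from all initial points, see Shugart and
Altschuler \cite{Shugart}. Known remedies average the iterates \cite{Nedic}, add
extrapolation or regularization \cite{Hsieh,Zheng}, or use negative steps
\cite{Shugart}. Guarantees for the slower variable alone were obtained by Lin, Jin
and Jordan \cite{Lin} and by Daskalakis, Foster and Golowich \cite{DFG}, with the
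faster variable confined to a compact set.

\paragraph{}
Our main result, Theorem~\ref{main}, is a necessary and sufficient condition for
$y_n$ to converge almost surely to a dual solution. The only obstruction is a copy
of the scalar problem $\omega xy$ inside $L$ whose oscillation stays in phase with
the decrements of $b(n)/a(n)$. This can happen, but it never happens for
power-law step sizes, and it is removed by multiplying $b(n)$ by almost any
constant (Corollary~\ref{cor}). To our knowledge, convergence of the last slower
iterate of (\ref{scheme}) in this generality is new even for power-law step sizes
and without noise.

\paragraph{}
The mechanism is that each decrease of $b(n)/a(n)$ acts as friction on the
rescaled variable $\sqrt{b(n)/a(n)}\,x_n$. For $L=\omega xy$ the continuous analogue
is $\ddot y+\omega^2q(t)y=0$ with $q\uparrow\infty$. The
Armellini--Tonelli--Sansone theorem says that its solutions tend to zero when $q$
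grows regularly, see \cite{Hatvani}. Atkinson \cite{Atkinson} and Elbert
\cite{Elbert} studied the exceptional values of $\omega$ for irregular $q$ and
found that they form additive groups. Our scalar Lemmas~\ref{test} and
\ref{resonant} are discrete relatives of this classical theory. The contribution of
this paper is the reduction of the general problem to the scalar one.

The closest structural result is that of Holding and Lestas \cite{Holding}: the
limiting trajectories of the single timescale gradient flow of a $C^2$ saddle
function solve a linear equation. Identifying a limit is not enough for us, since
$x_n$ is unbounded and the friction disappears in the limit. We show instead that,
if convergence fails, two linear functionals of the iterates themselves obey the
scalar recursion up to noise and an \textit{absolutely summable} error
(Theorem~\ref{slow}). We borrow the use of decreasing metrics from \cite{CV} and
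that of occupation measures from \cite{Yaji,BorkarGen}.

\paragraph{}
The assumptions are listed in Section~\ref{assumptions} and the proofs are in
Section~\ref{proof}. In Section~\ref{Lagrange} we return to convex programs. There
we also show that the scheme with faster multipliers, set aside in \cite{RB}
because it may be unstable, does solve the primal problem.

\section{Preliminaries and assumptions}
\subsection{Definitions and notations}
Let $X\subseteq\R^d$ and $Y\subseteq\R^k$ be nonempty, closed and convex, with
Euclidean projections $\Pi_X$ and $\Pi_Y$. For $L:X\times Y\to\R$ put
\begin{align*}
\partial_xL(x,y)&=\{u\mid L(p,y)\ge L(x,y)+\ip{u}{p-x}\ \text{for all }p\in X\},\\
\partial_yL(x,y)&=\{v\mid L(x,q)\le L(x,y)+\ip{v}{q-y}\ \text{for all }q\in Y\}.
\end{align*}
A \textit{saddle point} $(x^*,y^*)$ satisfies
$L(x^*,y)\le L(x^*,y^*)\le L(x,y^*)$ on $X\times Y$. If one exists, the saddle
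points form the product $X^*\times Y^*$, where $X^*$ is the set of minimizers of
$\sup_yL$ and $Y^*$ is the set of maximizers of $\inf_xL$
\cite[Section 36]{Rock}. The points of $Y^*$ are the \textit{dual solutions}.

For $\omega>0$, the noise-free scheme for $L=\omega xy$ on $\R\times\R$ is the
\textit{test recursion}
\begin{equation}\label{testrec}
\chi_{n+1}=\chi_n-a(n)\,\omega\psi_n,\qquad
\psi_{n+1}=\psi_n+b(n)\,\omega\chi_n .
\end{equation}
We call $\omega$ \textit{resonant} if (\ref{testrec}) has a solution with
$\psi_n\not\to0$. This notion depends only on the step sizes.

We call $\omega>0$ a \textit{frequency of $L$} if there are a saddle point
$(x^*,y^*)$ and nonzero vectors $e\in\R^d$, $h\in\R^k$ with the following property.
For all $\chi\in\R$ and $|\psi|\le1$, the point
$(x,y)=(x^*+\chi e,\,y^*+\psi h)$ lies in $X\times Y$, and
\begin{equation}\label{freq}
\omega\psi e\in\partial_xL(x,y),\qquad \omega\chi h\in\partial_yL(x,y).
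\end{equation}
This notion depends only on the problem. Lemma~\ref{structure} shows that $L$ has
at most $\min(d,k)$ frequencies.

We use two standard facts about adapted processes.
\begin{itemize}
\item[(P1)] If $V_n\ge0$ and $\Ex[V_{n+1}|\F_n]\le(1+\alpha_n)V_n+\beta_n$, where
$\alpha_n,\beta_n\ge0$ are adapted and summable a.s., then $V_n$ has a finite limit
a.s.\ \cite{RS}.
\item[(P2)] A series of nonnegative terms converges a.s.\ if the series of its
conditional expectations does. A martingale, or a martingale transform, converges
a.s.\ if the conditional variances of its increments are summable a.s.\
\cite[Chapter VII]{Neveu}.
\end{itemize}

\subsection{Assumptions}\label{assumptions}
\begin{itemize}
\item[(A1)] $L$ is continuous, convex in $x$ and concave in $y$, and has a saddle
point.
\item[(A2)] The step sizes are deterministic and positive,
$\sum_nb(n)=\infty$, $\sum_na(n)^2<\infty$, and $b(n)/a(n)$ is nonincreasing with
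limit $0$.
\item[(A3)] The sequences $x_n,y_n,u_n,v_n$ are adapted to a filtration
$\{\F_n\}$, and $(x_0,y_0)\in X\times Y$ is square integrable. The $M^i_n$ are
martingale differences, and for some constant $K$ and $i=1,2$,
\[
\nm{u_n}^2+\nm{v_n}^2+\Ex\left[\nm{M^i_{n+1}}^2\,|\,\F_n\right]
\le K\left(1+\nm{x_n}^2+\nm{y_n}^2\right).
\]
\end{itemize}
A \textit{run} is any process satisfying (\ref{scheme}) and (A3). The growth
conditions in (A3) are those of \cite{RB}. We have added monotonicity of the ratio
to the step size conditions of that paper. Its stability and attractor assumptions
are not made. Assumptions (A1) and (A2) are in force from now on.

Define
\[
r_n=\sqrt{b(n)/a(n)},\qquad c_n=\sqrt{a(n)b(n)},\qquad
\gamma_n=1-r_{n+1}/r_n\in[0,1).
\]
Then $r_na(n)=c_n$, $r_nc_n=b(n)$, $\sum c_n^2<\infty$ and
$\sum r_n\gamma_n=r_0$. Since $r_n\to0$ we have $\sum\gamma_n=\infty$. We may
therefore split the nonnegative integers into consecutive finite blocks
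$I_0,I_1,\dots$ with
\begin{equation}\label{blocks}
1\le\sum_{n\in I_j}\gamma_n<2 .
\end{equation}

\section{Proof of convergence}\label{proof}
We begin with two lemmas on the test recursion. In the variable
$w_n=(r_n\chi_n,\psi_n)$ it reads $w_{n+1}=T_nw_n$, where
\[
T_n=\begin{pmatrix}1-\gamma_n&0\\0&1\end{pmatrix}
\begin{pmatrix}1&-\omega c_n\\ \omega c_n&1\end{pmatrix},
\qquad \nm{T_n}^2\le1+\omega^2c_n^2 .
\]

\begin{lemma}\label{test}
(a) The sequence $\nm{w_n}$ converges, and its limit is $0$ if and only if
$\psi_n\to0$.

(b) Suppose that $\omega$ is not resonant and
$\zeta_{n+1}=T_n\zeta_n+\theta_{n+1}$. If $\sum\nm{\theta_n}<\infty$, then
$\zeta_n\to0$. If $\zeta_0=0$ and the $\theta_n$ are martingale differences with
$\sum\Ex[\nm{\theta_{n+1}}^2|\F_n]<\infty$ a.s., then $\zeta_n\to0$ a.s.
\end{lemma}
\begin{proof}
(a) The sequence $\nm{w_n}^2/\prod_{m<n}(1+\omega^2c_m^2)$ is nonincreasing and the
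product converges. Suppose that $\psi_n\to0$ and $\lim\nm{w_n}>0$. Then
$|\chi_n|\to\infty$ and $\chi_{n+1}-\chi_n\to0$, so $\chi_n$ eventually has constant
sign. As $\sum b(n)=\infty$, this forces $|\psi_n|\to\infty$, a contradiction.

(b) The products $\Phi(n,m)=T_{n-1}\cdots T_m$ are uniformly bounded. By (a),
$\Phi(n,0)\to0$. Each $T_n$ is invertible, so $\Phi(n,m)\to0$ for every fixed $m$.
The first claim follows by dominated convergence from
$\zeta_n=\Phi(n,0)\zeta_0+\sum_{m=1}^n\Phi(n,m)\theta_m$.

For the second claim we may assume $\sum\Ex\nm{\theta_n}^2<\infty$, by stopping
before the sum of the conditional variances exceeds an arbitrary constant. Then
$\Ex\nm{\zeta_n}^2\le\sum_{m\le n}\nm{\Phi(n,m)}^2\,\Ex\nm{\theta_m}^2\to0$. By (P1),
$\nm{\zeta_n}^2$ converges a.s., and the limit must be $0$.
\end{proof}

\begin{lemma}\label{resonant}
(a) The set of resonant $\omega$ has Lebesgue measure zero.

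(b) If $\gamma_n/c_n$ has bounded variation, then no $\omega$ is resonant. Moreover,
every nonzero solution of (\ref{testrec}) then satisfies
\begin{equation}\label{quarter}
\limsup_{n}\left(\tfrac{b(n)}{a(n)}\right)^{1/4}|\chi_n|
=\limsup_{n}\left(\tfrac{a(n)}{b(n)}\right)^{1/4}|\psi_n|\in(0,\infty).
\end{equation}
This applies to the step sizes
\begin{equation}\label{power}
a(n)=a_0(n+1)^{-\alpha},\quad b(n)=b_0(n+1)^{-\beta},\qquad
a_0,b_0>0,\quad\tfrac12<\alpha<\beta\le1 .
\end{equation}

(c) There are step sizes satisfying (A2) for which $\omega=1$ is resonant.
\end{lemma}
\begin{proof}
We identify $w_n$ with the complex number $r_n\chi_n+i\psi_n$.

(a) The resonant set is $\{\omega\mid\limsup\nm{\Phi(n,0)}>0\}$, which is Borel.
Let $\omega$ belong to it, and take a solution with $|w_n|\to\rho>0$. Put
$\tilde w_n=(1+i\omega c_n)w_n$ and $\sigma_n=\operatorname{Re}\tilde w_n$. Then
$w_{n+1}=\tilde w_n-\gamma_n\sigma_n$, so
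$|w_{n+1}|^2\le(1+\omega^2c_n^2)|w_n|^2-\gamma_n\sigma_n^2$. Hence
$\sum\gamma_n\sigma_n^2<\infty$.

Let $\tau_n=c_0+\dots+c_n$ and $z_n=e^{-i\omega\tau_n}\tilde w_n$. We have
$|z_{n+1}-z_n|=O(\gamma_n|\sigma_n|+c_{n+1}^2)$. By (\ref{blocks}) and the
Cauchy--Schwarz inequality, the oscillation of $z_n$ on
$I_{j-1}\cup I_j\cup I_{j+1}$ tends to $0$. Thus, uniformly in $m\in I_{j-1}$ and
$n\in I_{j+1}$,
\[
\rho^2\sin\omega(\tau_n-\tau_m)
=\operatorname{Im}\big(\tilde w_n\overline{\tilde w_m}\big)+o(1)
=O(|\sigma_n|+|\sigma_m|)+o(1).
\]
It follows that
\[
F_j(\omega):=\sum_{m\in I_{j-1}}\ \sum_{n\in I_{j+1}}
\gamma_m\gamma_n\sin^2\omega(\tau_n-\tau_m)\longrightarrow0 .
\]
Put $t_j=\sum_{n\in I_j}c_n$. Since $r_n\le r_0e^{-j}$ on $I_j$, we have
$\infty=\sum b(n)\le r_0\sum e^{-j}t_j$, so $t_j\to\infty$ along a subsequence. For a
bounded Borel set $A$ of resonant values,
\[
\int_AF_j(\omega)\,d\omega\ \ge\ \inf_{t\ge t_j}\int_A\sin^2(\omega t)\,d\omega .
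\]
The left side tends to $0$ by dominated convergence, as $F_j\le4$. Along the
subsequence the right side tends to $|A|/2$ by the Riemann--Lebesgue lemma. Hence
$|A|=0$.

(b) The sequence $\delta_n=\gamma_n/c_n$ converges. Its limit is $0$, because
$\sum b(n)\delta_n=r_0$ and $\sum b(n)=\infty$. Put $p_n=r_n\chi_n$,
$Q_n=p_n^2+\psi_n^2>0$ and $R_n=p_n\psi_n$. Direct expansion gives
\begin{align*}
Q_{n+1}&=Q_n-2\gamma_np_n^2+O(c_n^2Q_n),\\
R_{n+1}&=(1-\gamma_n)R_n+\omega c_n(p_n^2-\psi_n^2)+O(c_n^2Q_n).
\end{align*}
So $\Lambda_n=Q_n+\delta_nR_n/\omega$ satisfies $\Lambda_n/Q_n\to1$ and, for large
$n$,
\[
\Lambda_{n+1}=(1-\gamma_n)\Lambda_n
\left(1+O(c_n^2+|\delta_{n+1}-\delta_n|)\right).
\]
Therefore $Q_n/r_n$ has a finite positive limit. Further,
$w_{n+1}/w_n=1+i\omega c_n+o(c_n)$ and $\sum c_n=\infty$, so the argument of $w_n$
tends to infinity by vanishing increments. This proves (\ref{quarter}), which is a
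discrete form of the Liouville--Green amplitude law.

For (\ref{power}), $\delta_n$ is a constant multiple of
$t^{(\alpha+\beta)/2}\big(1-(1+1/t)^{(\alpha-\beta)/2}\big)$ at $t=n+1$. The derivative
of this function is $O(t^{(\alpha+\beta)/2-2})$, which is integrable on $[1,\infty)$.

(c) For $j=1,2,\dots$ take $N_j=4j^4$ consecutive steps with $a(n)=jc$ and
$b(n)=c/j$, where $c=\tan(\pi/N_j)\le4/N_j$. These steps contribute at least
$\pi/j$ to $\sum b(n)$ and at most $4/j^2$ to $\sum a(n)^2$, so (A2) holds. For
$\omega=1$ they multiply $\chi/j+i\psi$ by $(1+ic)^{N_j}=-(1+c^2)^{N_j/2}$. Starting
from $(0,1)$, we have $\chi=0$ and $|\psi|\ge1$ at the end of every stage.
\end{proof}

We turn to the general problem. Translate the variables and add a constant to $L$,
so that $(0,0)$ is a saddle point and
\begin{equation}\label{origin}
L(0,y)\le0\le L(x,0)\qquad(x\in X,\ y\in Y).
\end{equation}
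Let $L^*(\ell,y)=\sup_{x\in X}[\ip{\ell}{x}-L(x,y)]$ and
$S_y=\{\ell\mid L^*(\ell,y)<\infty\}$. By the Fenchel--Moreau theorem
\cite[Theorem 12.2]{Rock}, $S_y$ is nonempty and
\begin{equation}\label{FM}
\sup_{\ell\in S_y}\left[\ip{\ell}{x}-L^*(\ell,y)\right]=
\begin{cases}L(x,y),&x\in X,\\+\infty,&x\notin X.\end{cases}
\end{equation}
Define the subspaces
\[
E=\{e\in\R^d\mid\ip{\ell-\ell'}{e}=0\text{ for all }y\in Y,\ \ell,\ell'\in S_y\},
\qquad H=\operatorname{span}(Y-Y).
\]
Let $P$, $P^\perp$ and $P_H$ be the orthogonal projections onto $E$, $E^\perp$ and
$H$. The next lemma says that $L$ is bilinear along $E$.

\begin{lemma}\label{structure}
There is a linear map $B:\R^d\to\R^k$ with $B=P_HBP$ such that $P\ell=B^Ty$ for all
$y\in Y$ and $\ell\in S_y$. We have $X+E=X$ and
\begin{equation}\label{split}
L(x+e,y)=L(x,y)+\ip{Be}{y}\qquad(x\in X,\ e\in E,\ y\in Y).
\end{equation}
The map $B^T$ vanishes on $Y^*$. Neither $E$ nor $B$ depends on which saddle point is
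the origin. Every frequency of $L$ is a singular value of $B$, and the vectors in
(\ref{freq}) satisfy $Be=\omega h$ and $B^Th=\omega e$.
\end{lemma}
\begin{proof}
By the definition of $E$, the vector $\phi(y)=P\ell$ is the same for all
$\ell\in S_y$. From (\ref{FM}) we get $X+E=X$ and
$L(x+e,y)=L(x,y)+\ip{\phi(y)}{e}$ for $e\in E$. Hence
$\ip{\phi(y)}{e}=\lim_{t\to\infty}L(te,y)/t$ is concave in $y$. The same holds for
$-e$, so $\phi$ is affine on $Y$. If $y\in Y^*$, then $0\in S_y$ and $\phi(y)=0$. In
particular $\phi(0)=0$. Let $B^T$ be the linear map that equals $\phi$ on $Y$ and
vanishes on $H^\perp$. A translation only relabels the sets $S_y$, so it changes
neither $E$ nor the linear part of $\phi$.

Let $\omega,e,h$ be as in (\ref{freq}), and take $(x^*,y^*)$ as the origin. With
$\psi=0$ we obtain $L(\chi e,0)=0$ and $L(\chi e,q)\le\omega\chi\ip{h}{q}$ for all
$\chi\in\R$ and $q\in Y$. Thus $\ip{\ell}{e}=\omega\ip{h}{q}$ for every $\ell\in S_q$.
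This gives $e\in E$ and, as $h\in H$, $Be=\omega h$. Finally
$\omega e\in\partial_xL(0,h)\subseteq S_h$ gives $B^Th=\omega e$.
\end{proof}

Consider a run. We absorb the projections into the drifts by defining $U_n$ and
$W_n$ through
\begin{equation}\label{UW}
x_{n+1}-x_n=-a(n)[U_n+M^1_{n+1}],\qquad y_{n+1}-y_n=b(n)[W_n+M^2_{n+1}].
\end{equation}
Put $G_n=\nm{u_n+M^1_{n+1}}+\nm{v_n+M^2_{n+1}}$, $\eta_n=(a(n)+b(n))G_n^2$ and
\[
D_n=\ip{U_n}{x_n}-\ip{W_n}{y_n}+\eta_n .
\]

\begin{lemma}\label{ineq}
We have $D_n\ge0$ and $PU_n=B^Ty_n$. For all $p\in X$ and $q\in Y$,
\begin{align}
\ip{U_n}{p}&\le L(p,y_n)+D_n,\label{K1}\\
\ip{W_n}{q}&\ge L(x_n,q)-D_n.\label{K2}
\end{align}
\end{lemma}
\begin{proof}
Let $\hat x=x_n-a(n)[u_n+M^1_{n+1}]$, so that $a(n)(U_n-u_n)=\hat x-\Pi_X\hat x$. The
properties of the projection give $\ip{U_n-u_n}{p-x_{n+1}}\le0$,
$\nm{U_n-u_n}\le G_n$ and $\nm{x_{n+1}-x_n}\le a(n)G_n$. Together with the
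subgradient inequality, and the same argument for $y$, this yields
\begin{align*}
\ip{U_n}{p-x_n}&\le L(p,y_n)-L(x_n,y_n)+a(n)G_n^2,\\
-\ip{W_n}{q-y_n}&\le L(x_n,y_n)-L(x_n,q)+b(n)G_n^2 .
\end{align*}
Adding, we get $L(x_n,q)-L(p,y_n)+\ip{U_n}{p}-\ip{W_n}{q}\le D_n$. Set $q=0$, $p=0$, or
both, and use (\ref{origin}). This proves (\ref{K1}), (\ref{K2}) and $D_n\ge0$. By
(\ref{K1}) and (\ref{split}), the linear function $p\mapsto\ip{U_n-B^Ty_n}{p}$ is
bounded above on $E$, so it vanishes there.
\end{proof}

Define $\xi_n=r_nx_n$ and $\tilde\xi_n=r_nx_{n+1}$, and write $\Delta z_n=z_{n+1}-z_n$
for any sequence. Then $\xi_{n+1}=(1-\gamma_n)\tilde\xi_n$ and
\begin{equation}\label{xi}
\Delta\xi_n=-c_n[U_n+M^1_{n+1}]-\gamma_n\tilde\xi_n .
\end{equation}
The following lemma takes the place of stability.

\begin{lemma}\label{energy}
Almost surely, the following hold simultaneously for all choices of a point of $Y^*$
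as the origin of $\R^k$.
\begin{itemize}
\item[(i)] $V_n=\nm{\xi_n}^2+\nm{y_n}^2$ has a finite limit.
\item[(ii)] The sums $\sum b(n)D_n$, $\sum\gamma_n(\nm{\xi_n}^2+\nm{\tilde\xi_n}^2)$ and
$\sum(\nm{\Delta\xi_n}^2+\nm{\Delta y_n}^2)$ are finite, and $\tilde\xi_n$ is bounded.
\item[(iii)] $\sum_nr_n^jc_n\varphi(\xi_n,y_n)M^i_{n+1}$ converges for every polynomial
$\varphi$, $j=0,1,2$ and $i=1,2$.
\item[(iv)] $\sum_{n<N}r_n\nm{\Delta y_n}\,\nm{P^\perp\xi_n}
=O\big(1+\sum_{n<N}b(n)\nm{P^\perp\xi_n}\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\nm{\tilde\xi_n-\xi_n}^2+\nm{\Delta y_n}^2\le b(n)\eta_n$ and
$\nm{\xi_{n+1}}^2\le(1-\gamma_n)\nm{\tilde\xi_n}^2$. Expanding the squares gives, on
every sample path and for every choice of origin,
\begin{multline}\label{V}
V_{n+1}+\gamma_n\nm{\tilde\xi_n}^2+2b(n)D_n\\
\le V_n+3b(n)\eta_n-2c_n\ip{M^1_{n+1}}{\xi_n}+2b(n)\ip{M^2_{n+1}}{y_n}.
\end{multline}
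First fix a deterministic origin. By (A3), for a constant $C$,
\begin{equation}\label{moment}
r_n^2\,\Ex\left[G_n^2+\nm{M^1_{n+1}}^2+\nm{M^2_{n+1}}^2\,\big|\,\F_n\right]\le C(1+V_n).
\end{equation}
Since $b(n)=r_n^2a(n)$, this gives $\Ex[b(n)\eta_n|\F_n]\le C'a(n)^2(1+V_n)$. By
(\ref{V}) and (P1), $V_n$ is bounded a.s. Now (P2) and (\ref{moment}) show that, almost
surely, $\sum b(n)\eta_n<\infty$, statement (iii) holds for all monomials, and
\[
\sum_nb(n)\big(r_nG_n-\Ex[r_nG_n|\F_n]\big)\nm{P^\perp\xi_n}
\]
converges. The last fact gives (iv), because $\nm{\Delta y_n}\le b(n)G_n$ and
$\Ex[r_nG_n|\F_n]$ is bounded.

Fix such a sample path and move the origin within $Y^*$. This does not affect
$\eta_n$, (iii) or (iv). The last three terms of (\ref{V}) therefore still form a
convergent series. Hence (i) holds, and $\sum b(n)D_n$ and
$\sum\gamma_n\nm{\tilde\xi_n}^2$ are finite. The rest of (ii) follows from the first
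inequality of this proof and $\xi_{n+1}-\tilde\xi_n=-\gamma_n\tilde\xi_n$.
\end{proof}

Until Section~\ref{mainresult} we fix a sample path on which Lemma~\ref{energy} holds.
Let $s(N)=\sum_{n<N}b(n)$. The probability measures
$s(N)^{-1}\sum_{n<N}b(n)\delta_{(\xi_n,y_n)}$ are supported in one compact set. Fix a
subsequence of $N$ along which they converge weakly to a measure $\nu$. Write
\[
\Av[z_n]=\lim\frac1{s(N)}\sum_{n<N}b(n)z_n
\]
for the limit along this subsequence, when it exists. Summation by parts shows that
\begin{equation}\label{abel}
\sum_{n<N}r_n\Delta z_n=O(1)\quad\text{for every bounded sequence }z_n .
\end{equation}
From (\ref{UW}), (\ref{xi}), (\ref{abel}), Lemma~\ref{energy} and
$\sum r_n\gamma_n<\infty$ we obtain
\begin{equation}\label{zero}
\Av[U_n]=0,\qquad\Av[r_nW_n]=0,\qquad\Av[D_n]=0,
\end{equation}
since in each case the sums weighted by $b(n)$ are bounded.

Let $\bar y=\int y\,d\nu$. Averaging (\ref{K1}) and using concavity gives
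$L(p,\bar y)\ge0$ for all $p\in X$. With (\ref{origin}), this says that $(0,\bar y)$ is
a saddle point. \textit{We now move the origin of $\R^k$ to $\bar y$}, as
Lemma~\ref{energy} allows, and redefine $D_n$, $V_n$ and $\nu$ accordingly. All the
statements above remain true, and in addition $\int y\,d\nu=0$.

\subsection{Behavior in the faster timescale}
We show that the faster iterates can be of order $1/r_n$ on average only in
directions where $L$ is bilinear. The first step excludes a one-sided escape.

\begin{lemma}\label{recession}
Suppose that $te\in X$ and $L(te,y)\le0$ for all $t\ge0$ and $y\in Y$. Then
$\limsup_n\ip{\xi_n}{e}\le0$.
\end{lemma}
\begin{proof}
Taking $p=e/r_n$ in (\ref{K1}) gives $\ip{U_n}{e}\le r_nD_n$. By (\ref{xi}),
\begin{equation}\label{onesided}
\ip{\Delta\xi_n}{e}\ge-b(n)D_n-c_n\ip{M^1_{n+1}}{e}-\gamma_n\nm{\tilde\xi_n}\nm{e}.
\end{equation}
The first two terms on the right form convergent series. By (\ref{blocks}) and
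Lemma~\ref{energy}(ii), both $\sum_{n\in I_j}\gamma_n\nm{\tilde\xi_n}$ and
$\min_{n\in I_j}\nm{\xi_n}$ tend to $0$. For $m\in I_j$, choose $m'\in I_{j+1}$
minimizing $\nm{\xi_{m'}}$. Summing (\ref{onesided}) over $m\le n<m'$ gives
$\ip{\xi_m}{e}\le\ip{\xi_{m'}}{e}+o(1)=o(1)$.
\end{proof}

\begin{theorem}\label{fast}
We have $\int\xi\,d\nu=0$, and $\xi\in\ran B^T\subseteq E$ on the support of $\nu$. In
particular $\Av[\nm{P^\perp\xi_n}]=0$.
\end{theorem}
\begin{proof}
Let $q\in Y$ and $\ell\in S_q$. Multiplying (\ref{K2}) by $r_n$ gives
\begin{equation}\label{slope}
\ip{\ell}{\xi_n}\le\ip{r_nW_n}{q}+r_nD_n+r_nL^*(\ell,q).
\end{equation}
Apply this to two vectors $\ell,\ell'\in S_q$, take the maximum and average. By
(\ref{zero}),
\begin{equation}\label{max}
\int\max\left(\ip{\ell}{\xi},\ip{\ell'}{\xi}\right)d\nu\le0 .
\end{equation}
So $\bar\xi=\int\xi\,d\nu$ satisfies $\ip{\ell}{\bar\xi}\le0$ for all $q\in Y$ and
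$\ell\in S_q$. By (\ref{FM}), $t\bar\xi\in X$ and $L(t\bar\xi,q)\le L(0,q)\le0$ for all
$t\ge0$. Lemma~\ref{recession} now gives
$\nm{\bar\xi}^2=\Av[\ip{\xi_n}{\bar\xi}]\le0$, that is, $\bar\xi=0$.

Since $2\max(s,t)=s+t+|s-t|$, inequality (\ref{max}) becomes
$\int|\ip{\ell-\ell'}{\xi}|\,d\nu=0$. Hence $\xi\in E$ on the support of $\nu$. If
$e\in E\cap\ker B$, then by (\ref{split}) Lemma~\ref{recession} applies to $e$ and to
$-e$, so $\ip{\xi_n}{e}\to0$. On the support of $\nu$, $\xi$ is thus orthogonal to
$E^\perp+(E\cap\ker B)=\ker B$.
\end{proof}

\subsection{Behavior in the slower timescale}
Let $\mathcal C\subseteq Y$ be the convex hull of the support of the $y$-marginal of
$\nu$. Put $\Sigma_\xi=\int\xi\xi^Td\nu$ and $\Sigma_y=\int yy^Td\nu$. The next lemma
turns an averaged statement into an exact inequality for $L$, which we can then apply
at every step.

\begin{lemma}\label{exact}
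We have $L(x,q)\ge\ip{Bx}{q}$ for all $x\in X$ and $q\in\mathcal C$.
\end{lemma}
\begin{proof}
Let $p=P^\perp x\in X$. By (\ref{split}) we must show that $L(p,q)\ge0$. Let $\varphi$
be a nonnegative polynomial on $\R^k$, and put $\varphi_n=\varphi(y_n)$ and
$\pi_n=\ip{\xi_n}{p}=\ip{P^\perp\xi_n}{p}$. Then
\[
r_n\varphi_n\Delta\pi_n
=r_n\Delta(\varphi_n\pi_n)-r_n\Delta\varphi_n\,\Delta\pi_n-r_n\pi_n\Delta\varphi_n .
\]
Sum over $n<N$, noting that $|\Delta\varphi_n|=O(\nm{\Delta y_n})$. The first sum on the
right is bounded by (\ref{abel}), and the second by Lemma~\ref{energy}(ii). The third is
$o(s(N))$ along our subsequence, by Lemma~\ref{energy}(iv) and Theorem~\ref{fast}. By
(\ref{xi}) and Lemma~\ref{energy}(ii),(iii), the sum on the left equals
$-\sum_{n<N}b(n)\varphi_n\ip{U_n}{p}+O(1)$. Hence $\Av[\varphi_n\ip{U_n}{p}]=0$.

Multiplying (\ref{K1}) by $\varphi_n$ and averaging now gives
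$\int\varphi(y)L(p,y)\,d\nu\ge0$. On a compact set, every nonnegative continuous
function is a uniform limit of squares of polynomials. So $L(p,\cdot)\ge0$ on the
support of the $y$-marginal, and by concavity on $\mathcal C$.
\end{proof}

\begin{lemma}\label{virial}
We have $B\Sigma_\xi=\Sigma_yB$.
\end{lemma}
\begin{proof}
Put $Z_n=r_nP_HW_n-B\xi_n\in H$. By (\ref{zero}) and Theorem~\ref{fast}, $\Av[Z_n]=0$.
Let $q\in Y$ and $\ell\in S_q$. Since
$\ip{\ell}{\xi_n}=\ip{B\xi_n}{q}+\ip{\ell}{P^\perp\xi_n}$, inequality (\ref{slope}) gives
\[
\ip{Z_n}{q}\ge-\epsilon_n,\qquad
\epsilon_n=\nm{\ell}\nm{P^\perp\xi_n}+r_nD_n+r_n|L^*(\ell,q)| .
\]
Here $\Av[\epsilon_n]=0$ and $|\ip{Z_n}{q}|\le\ip{Z_n}{q}+2\epsilon_n$, so
$\Av[|\ip{Z_n}{q}|]=0$. As $Y$ spans $H$, we get $\Av[\nm{Z_n}]=0$.

Since $\Delta y_n\in H$ and $PU_n=B^Ty_n$, we have
\begin{align*}
r_n\Delta y_n&=b(n)\left[B\xi_n+Z_n+r_nP_HM^2_{n+1}\right],\\
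r_nP\Delta\xi_n&=-b(n)\left[B^Ty_n+PM^1_{n+1}\right]-r_n\gamma_nP\tilde\xi_n .
\end{align*}
Insert these into the first two terms on the right of
\[
r_n\Delta\big(y_n(P\xi_n)^T\big)
=r_n\Delta y_n(P\xi_n)^T+y_n(r_nP\Delta\xi_n)^T+r_n\Delta y_n(P\Delta\xi_n)^T .
\]
Sum over $n<N$ and divide by $s(N)$. By (\ref{abel}), Lemma~\ref{energy} and
$\Av[\nm{Z_n}]=0$, what remains in the limit is
$0=\int[B\xi(P\xi)^T-yy^TB]\,d\nu$. Finally, $P\xi=\xi$ on the support of $\nu$.
\end{proof}

\begin{theorem}\label{slow}
Either $(\xi_n,y_n)\to(0,0)$, or there are a frequency $\omega$ of $L$ and vectors
$e,h$ such that $\zeta_n=(\ip{\xi_n}{e},\ip{y_n}{h})$ does not tend to $0$ and
\begin{equation}\label{reduced}
\zeta_{n+1}=T_n\zeta_n+
\begin{pmatrix}-(1-\gamma_n)c_n\ip{M^1_{n+1}}{e}\\
b(n)\ip{M^2_{n+1}}{h}+\varepsilon_n\end{pmatrix},
\qquad\sum_n|\varepsilon_n|<\infty .
\end{equation}
\end{theorem}
\begin{proof}
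Suppose that $\Sigma_y=0$. By Lemma~\ref{virial},
$\int\nm{B\xi}^2d\nu=\operatorname{tr}(B\Sigma_\xi B^T)=0$. Since $B$ is injective on
$\ran B^T$, Theorem~\ref{fast} shows that $\nu$ is the point mass at $(0,0)$. As $V_n$
converges, $\lim V_n=\Av[V_n]=0$.

Suppose now that $\Sigma_y\ne0$. The matrix $\Sigma_yBB^T=B\Sigma_\xi B^T$ is
symmetric, so $\Sigma_y$ commutes with $BB^T$. The nonzero subspace
$F=\ran\Sigma_y=\operatorname{span}\mathcal C$ therefore contains an eigenvector $h$,
say $BB^Th=\omega^2h$ with $\omega\ge0$.

The origin is an interior point of $\mathcal C$ relative to $F$. Otherwise some nonzero
linear functional on $F$ would be nonnegative on $\mathcal C$. Having mean zero under
$\nu$, it would vanish on $\mathcal C$, which is impossible. We may thus scale $h$ so
that $\pm h\in\mathcal C$. By (\ref{K2}) and Lemma~\ref{exact}, applied with $q=\pm h$,
\[
|\ip{W_n-Bx_n}{h}|\le D_n\quad\text{for every }n .
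\]
Consequently
\begin{equation}\label{yh}
\ip{\Delta y_n}{h}=c_n\ip{\xi_n}{B^Th}+b(n)\ip{M^2_{n+1}}{h}+\varepsilon_n,
\qquad|\varepsilon_n|\le b(n)D_n .
\end{equation}
The sequence $\ip{y_n}{h}$ does not converge, since $\ip{y}{h}$ has variance
$h^T\Sigma_yh>0$ under $\nu$. If $\omega$ were $0$, we would have $B^Th=0$, and
(\ref{yh}) would make it converge. Hence $\omega>0$. Put $e=B^Th/\omega\in E$, so that
$Be=\omega h$ and $\ip{U_n}{e}=\omega\ip{y_n}{h}$. Then (\ref{xi}) and (\ref{yh}) give
(\ref{reduced}).

It remains to check that $\omega$ is a frequency. Let $\chi\in\R$ and $|\psi|\le1$. Then
$\chi e\in X$ and $\psi h\in\mathcal C$. By Lemma~\ref{exact}, (\ref{split}) and
(\ref{origin}),
\[
L(p,\psi h)\ge\omega\psi\ip{e}{p}\quad(p\in X),\qquad
L(\chi e,q)\le\omega\chi\ip{h}{q}\quad(q\in Y).
\]
Since $\nm{e}=\nm{h}$, both are equalities at $p=\chi e$, $q=\psi h$. This proves
(\ref{freq}).
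\end{proof}

\subsection{Main result}\label{mainresult}
We return to the original coordinates.

\begin{theorem}\label{main}
Under (A1) and (A2) the following are equivalent.
\begin{itemize}
\item[(a)] None of the finitely many frequencies of $L$ is resonant.
\item[(b)] For every run, almost surely, $y_n$ converges to a point of $Y^*$ and
$\nm{x_n}=o\big(\sqrt{a(n)/b(n)}\big)$.
\item[(c)] For every deterministic run without noise, the distance from $y_n$ to $Y^*$
tends to $0$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a) and consider a run. For each frequency of $L$, solve
$\zeta_{n+1}=T_n\zeta_n+\theta_{n+1}$, $\zeta_0=0$, with each of the $d+k$ inputs
\[
\theta_{n+1}=\big((1-\gamma_n)c_n(M^1_{n+1})_i,\,0\big),\quad i\le d,\qquad
\theta_{n+1}=\big(0,\,b(n)(M^2_{n+1})_j\big),\quad j\le k .
\]
By (\ref{moment}) and Lemma~\ref{test}(b), these finitely many solutions tend to $0$
almost surely. Fix a sample path on which they do so and Lemma~\ref{energy} holds.
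Whatever the path-dependent vectors $e$ and $h$ are, a solution of (\ref{reduced}) is a
linear combination of these solutions plus a solution with absolutely summable input.
By Lemma~\ref{test}(b) it tends to $0$. The first alternative of Theorem~\ref{slow} must
therefore hold. This says that $y_n\to\bar y\in Y^*$ and $r_nx_n\to0$, which is (b).

Clearly (b) implies (c). Suppose that (a) fails, and let $\omega,e,h,x^*,y^*$ be as in
(\ref{freq}) with $\omega$ resonant. Take a solution of (\ref{testrec}) with
$\psi_n\not\to0$. By Lemma~\ref{test}(a) we can scale it so that $|\psi_n|\le1$ for all
$n$. Then $(x_n,y_n)=(x^*+\chi_ne,\,y^*+\psi_nh)$ is a run without noise, with
$u_n=\omega\psi_ne$ and $v_n=\omega\chi_nh$. By Lemma~\ref{structure}, $B^T(y-y^*)=0$ for
$y\in Y^*$, whereas $B^T(y_n-y^*)=\omega\psi_ne\not\to0$. So (c) fails.
\end{proof}

Say that the step sizes \textit{solve the dual of $L$} if (b) holds.

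\begin{corollary}\label{cor}
Let the step sizes satisfy (A2).
\begin{itemize}
\item[(i)] They solve the dual of every $L$ satisfying (A1), in all dimensions, if and
only if $\psi_n\to0$ for every solution of (\ref{testrec}) and every $\omega>0$.
\item[(ii)] This is so whenever $\gamma_n/c_n$ has bounded variation, and in particular
for (\ref{power}). It is not implied by (A2) alone.
\item[(iii)] For every $L$ satisfying (A1) and Lebesgue almost every $\kappa>0$, the step
sizes $a(n)$ and $\kappa b(n)$ solve the dual of $L$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{main}, since $\omega$ is a frequency of $\omega xy$.
Part (ii) is Lemma~\ref{resonant}(b),(c). Replacing $\chi_n$ by $\sqrt\kappa\,\chi_n$
shows that $\omega$ is resonant for $(a,\kappa b)$ if and only if $\omega\sqrt\kappa$ is
resonant for $(a,b)$. As $L$ has finitely many frequencies, (iii) follows from
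Lemma~\ref{resonant}(a).
\end{proof}

\textit{Remark:} By (iii), it suffices to draw $\kappa$ once, uniformly from $[1,2]$,
before starting the recursion. No knowledge of the frequencies is needed. If $X$
contains no line, or $L$ is strictly convex in $x$, there are no frequencies and (A2)
alone is enough.

\section{Application: the dual and primal schemes for convex programs}\label{Lagrange}
Consider the problem of minimizing $f(x)$ subject to $g(x)\le0$. Let $f:\R^d\to\R$ be
convex with subgradients of norm $O(1+\nm{x})$, and let the components of
$g:\R^d\to\R^k$ be convex and Lipschitz. Put $L(x,\mu)=f(x)+\mu^Tg(x)$, $X=\R^d$ and
$Y=\R^k_+$. Affine equality constraints are allowed, with the corresponding multipliers
left free. Assume that the problem has a solution with a Lagrange multiplier. This holds
for every convex quadratic program with linear constraints and finite optimal value.

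With $u_n\in\partial f(x_n)+\sum_i\mu_{n,i}\,\partial g_i(x_n)$, the \textit{dual scheme}
is
\begin{equation}\label{dualSA}
\begin{split}
x_{n+1}&=x_n-a(n)\left[u_n+M^1_{n+1}\right],\\
\mu_{n+1}&=\Pi_Y\left(\mu_n+b(n)\left[g(x_n)+M^2_{n+1}\right]\right).
\end{split}
\end{equation}
The \textit{primal scheme} is (\ref{dualSA}) with $a(n)$ and $b(n)$ interchanged. These
are the two schemes of \cite[Section 4]{RB}, with the sign constraint on $\mu$ enforced
by projection.

\begin{theorem}\label{programs}
Let the step sizes be given by (\ref{power}), and let the noise and the initial point be
as in (A3).
\begin{itemize}
\item[(I)] In the dual scheme, $\mu_n$ converges a.s.\ to a solution of the dual problem.
\item[(II)] In the primal scheme, $x_n$ converges a.s.\ to a solution of the primal
problem.
\end{itemize}
In both cases the faster iterates are $o(n^{(\beta-\alpha)/2})$ a.s.
\end{theorem}
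\begin{proof}
Both $u_n$ and $g(x_n)$ are $O(1+\nm{x_n}+\nm{\mu_n})$. Apply Corollary~\ref{cor}(ii) to
$L$ for (I), and to the convex-concave function $(\mu,x)\mapsto-L(x,\mu)$ for (II).
\end{proof}

Since the saddle points form a product, running both schemes and keeping the slower
iterate of each gives a sequence that converges to a saddle point. For other step sizes
satisfying (A2), Theorem~\ref{main} tells us which frequencies matter. For instance, let
$f$ be quadratic with Hessian $Q$, and let the constraints be linear equalities with
matrix $A$. Then (\ref{freq}) says that the frequencies of $L$ are the $\omega>0$ for
which $A^TAe=\omega^2e$ has a nonzero solution $e\in\ker Q$.

\paragraph{}
The faster iterates do have to be discarded. Take $f=0$ and $g(x)=x$ on $\R$, which
satisfy conditions (S1)--(S3) of \cite{RB}. Without noise or projection, the dual scheme
is (\ref{testrec}) with $\omega=1$. For the step sizes (\ref{power}) and any nonzero
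initial point, (\ref{quarter}) shows that $x_n$ oscillates with amplitude of order
$n^{(\beta-\alpha)/4}$, while $\mu_n=O(n^{-(\beta-\alpha)/4})$. The same happens with
projection, for the program $\min\{-x\mid x\le0\}$ started near its saddle point $(0,1)$.
Thus the stability asserted in \cite[Section 4]{RB} can fail when the Hessian is
singular, although the multipliers converge.

Nonlinear problems allow faster growth, and the exponent in Theorem~\ref{main}(b) cannot
be lowered.

\begin{theorem}\label{sharp}
For the step sizes (\ref{power}) and any $0<\theta<(\beta-\alpha)/2$, there are a function
$L$ satisfying (A1) and a run without noise such that
$\limsup_nn^{-\theta}|x_n|=\infty$.
\end{theorem}
\begin{proof}
Take $X=[0,\infty)$, $Y=[0,1]$ and $L=-xy^m$ with $m\ge3$. Start at $x_0=1$ and use the
partial derivatives of $L$. Then
\[
x_{n+1}=x_n+a(n)y_n^m,\qquad y_{n+1}=\Pi_Y\big((1-t_n)y_n\big),\qquad
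t_n=m\,b(n)x_ny_n^{m-2}.
\]
The sequence $y_n$ is nonincreasing. Since $x_n\le1+\sum_{j<n}a(j)$ and $\alpha+\beta>1$,
the sequence $b(n)x_n$ is bounded independently of $y_0$. For small $y_0>0$ we thus have
$t_n\le1/2$ for all $n$, and so $y_{n+1}^{2-m}\le y_n^{2-m}+Cb(n)x_n$ for a constant $C$.

Suppose that $x_n=O(n^\theta)$. Then $y_n^{2-m}=O(n^{1-\beta+\theta})$, and for some $c>0$
\[
x_{2n}\ge\sum_{j=n}^{2n-1}a(j)y_j^m\ge c\,n^{1-\alpha-(1-\beta+\theta)m/(m-2)} .
\]
As $m\to\infty$ the exponent tends to $\beta-\alpha-\theta>\theta$. For large $m$ this is
a contradiction.
\end{proof}

\section{Conclusions}
For step sizes with a monotone ratio, we have characterized when the slower iterates of
the two timescale Lagrangian scheme converge to a dual solution. Neither stability nor an
attractor for the faster timescale is needed. The only obstruction is resonance at one of
finitely many frequencies of the Lagrangian, and it is absent for the usual step sizes
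and for almost every choice of gain. The faster iterates are $o(\sqrt{a(n)/b(n)})$, and
this exponent is sharp. We have not treated non-monotone ratios, problems without a
saddle point, or rates of convergence beyond the scalar case.

\end{document}
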